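# Locked Information on Causal Networks with Sparse Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the second law on causal networks can be strengthened when a $q$-state system is controlled by fixed memories and each step reads at most $r$ of them. The number of steps is unlimited. For fixed $r$, the largest correction over all measurements is $(2\ln2)/q+O(q^{-3})$ if the steps are detailed-balance relaxations. It is of order $q^{-3}$ if permutations of the states are also allowed, and of order $q^{-4}$ for arbitrary steps obeying the detailed fluctuation theorem. For a two-state system the correction can approach the whole of $\ln2$. When permutations are allowed, adding one empty state removes the correction for every measurement. We apply the theory to a two-state output that reads many weak receptors one at a time.

---

*Introduction.*—Information about a small system can be converted into work [1]. Ito and Sagawa [2] gave this principle a general form by placing a system $X$ and its controllers on a Bayesian network (BN). They bounded the entropy production $\sigma$ of $X$ by

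$$\langle\sigma\rangle\ge\langle\Theta\rangle=\langle I_{\rm fin}\rangle-\langle I_{\rm ini}\rangle-\sum_l\langle I^l_{\rm tr}\rangle, \tag{1}$$

where the terms on the right are the final correlation, the initial correlation and the transfer entropy out of $X$. After a single measurement, equality can be approached if the feedback depends on the whole record at once [3]. In a network, however, the record is spread over many memories, and $X$ meets only a few at a time. Inequality (1) has no term for this restriction.

Tighter bounds are known in terms of information flow [4,5], backward transfer entropy [6], and the correlations destroyed by modular operations [7–9]. They are evaluated on a given process, or they concern controllers that cannot communicate. Bounds for whole classes of protocols are known for restricted Hamiltonians [10] and for symmetric, modular or coarse-grained generators [11]. These results do not give the optimum when memories act repeatedly, because the memories can then communicate through $X$ itself.

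In this Letter, we find the order of the largest possible correction to (1) for fixed memories and bounded fan-in. We construct protocols that work for every measurement, and we prove matching lower bounds for protocols of any length. Two ingredients are borrowed: Barrington's commutator construction [12], and the implementation of permutations with a hidden state by Owen, Kolchinsky and Wolpert [13]. The new steps are a reversible extraction scheme that needs only one empty state, and the analysis of the dissipation that is unavoidable without one.

*Bayesian networks with bounded fan-in.*—System $X$ has $q$ states, called levels. Its initial state $x_1$ is correlated with a record $m=(m_1,\dots,m_n)$, held in $n$ memories with finite alphabets. We write $p_m$ for the distribution of $x_1$ given $m$. The memories are not updated afterwards.

A protocol is a finite chain $x_1\to x_2\to\cdots\to x_N$. It has *fan-in* $r$ if each $x_{k+1}$ has at most $r$ memories among its parents. A memory may be read any number of times. Each step has forward and backward transition probabilities $K(y|x)$ and $\bar K(x|y)$, which depend on the step and on the values read. As in Eq. (4) of Ref. [2], the step increases the entropy of the baths by

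$$\Delta s_{\rm bath}=\ln\frac{K(y|x)}{\bar K(x|y)}. \tag{2}$$

We call this quantity the heat. We consider three nested classes of steps.

- **rel:** $K=\bar K=e^{W}$, where the rate matrix $W$ obeys detailed balance with respect to a positive distribution.
- **perm:** these relaxations, and permutations of the levels, which release no heat.
- **all:** arbitrary $K$ and $\bar K$, which is the generality in which (1) holds.

*Entropy production and locked information.*—The entropy production is $\sigma=\sum\Delta s_{\rm bath}+\ln p(x_1)-\ln p(x_N)$. From now on $H$ and $I(\,\cdot:\cdot\,)$ denote averaged entropy and mutual information, and $I\equiv I(x_1:m)$. Whether the memories are parents or children of $x_1$, the chain rule gives $\langle\Theta\rangle=I(x_N:m)-I$.

A step that takes a distribution $p$ to $p'=Kp$ has the *dissipation*

$$d(p)=\sum_{x,y}p(x)K(y|x)\ln\frac{p(x)K(y|x)}{p'(y)\bar K(x|y)}=\langle\Delta s_{\rm bath}\rangle+H(p')-H(p). \tag{3}$$

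This is a relative entropy, so it is nonnegative and convex in $p$. Let $D(m)$ be the total dissipation along the evolution of $p_m$. Summing (3) gives

$$\Delta\equiv\langle\sigma\rangle+I=\langle D\rangle+I(x_N:m). \tag{4}$$

We define the *locked information* $L_r$ as the infimum of $\Delta$ over the protocols of fan-in $r$ in a given class. Then

$$\langle\sigma\rangle\ge-I+L_r \tag{5}$$

is the best second law that depends only on $p(x_1,m)$, $r$ and the class. For protocols that leave no final correlation, it adds $L_r$ to the right side of (1). Clearly $0\le L_r^{\rm all}\le L_r^{\rm perm}\le L_r^{\rm rel}\le I$ and $L_r\le L_1$. An isothermal cycle that starts in equilibrium extracts at most $k_BT(I-L_r)$ of work.

*Main result.*—The first theorem limits every improvement of the form (5).

**Theorem 1 (Upper bounds).** *For $q\ge3$ and every distribution $p(x_1,m)$,*

$$L_1^{\rm all}\le\frac{15}{(q-1)^4},\qquad L_1^{\rm perm}\le\frac{5}{(q-1)^3},\qquad L_1^{\rm rel}\le\frac{2\ln2}{q}+\frac5{(q-2)^3}.$$

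*If every $p_m$ has a zero entry, then $L_1^{\rm perm}=0$. If $q\ge4$ and $p(x_1)$ has two zero entries, then $L_1^{\rm rel}=0$.*

Let $\mathcal L_r(q)$ be the supremum of $L_r$ over all $n$ and all $p(x_1,m)$.

**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ such that, for all $q\ge2$ and $r\ge1$,*

$$\mathcal L_r^{\rm all}(q)\ge\frac{c}{(r+1)^6q^4},\qquad \mathcal L_r^{\rm perm}(q)\ge\frac{c}{(r+1)^4q^3},\qquad \mathcal L_r^{\rm rel}(q)\ge\frac{2\ln2}{q}.$$

For each fixed $r$, the two theorems give

$$\mathcal L_r^{\rm rel}(q)=\frac{2\ln2}{q}+O(q^{-3}),\qquad \mathcal L_r^{\rm perm}(q)\asymp q^{-3},\qquad \mathcal L_r^{\rm all}(q)\asymp q^{-4}, \tag{6}$$

where $\asymp$ means equality up to factors independent of $q$. For two levels, almost all of the information can be locked.

**Theorem 3 (Two levels).** *Let $q=2$. If $n\le2r$ and $m$ determines $x_1$, then $L_r^{\rm perm}=0$. If $n>2r$, there are records over large alphabets that determine $x_1$ and have $L_r^{\rm all}$ arbitrarily close to $\ln2$. Hence $\mathcal L_r(2)=\ln2$ in all three classes.*

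*Example 1.*—Consider a two-level Szilard engine whose position is recorded without error, and take $r=1$. If two memories share the record, all of the information can be converted into work. If three memories share it, the extractable work can be arbitrarily small, although (1) allows almost $k_BT\ln2$. With one additional empty level, Theorem 1 restores the full value.

*Example 2.*—Let the $m_j$ be independent and uniform modulo $q$, and let $x_1=\sum_jm_j \bmod q$. With permutations, each memory can subtract its own value from $X$, so nothing is locked. With relaxations alone, we prove that $\liminf_{n\to\infty}L_r^{\rm rel}\ge(2\ln2)/q$. This is the information lost by merging two levels without reading any memory.

*Example 3.*—Let a spin $x_1\in\{1,\dots,q\}$ be in equilibrium with $n=r+1$ fields:

$$p(x_1,m)\propto e^{x_1t(m)/q},\qquad t(m)=\frac1n\sum_jm_j, \tag{7}$$

where each $m_j$ lies on a fine grid in $[1,2]$. The memories are independent given $x_1$, and each step may read all but one of them. This distribution gives the first two bounds of Theorem 2.

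*Model of biochemical sensing.*—The adaptation model of Ref. [2] has a two-state output driven by two-state memories. We consider such an output with a uniform initial state $x_1=\pm1$. It is recorded independently by $n$ receptors $m_j=\pm1$, each correct with probability $(1+\epsilon)/2$, where $0<\epsilon<1$. As $n\to\infty$, the information $I$ tends to $\ln2$. The usable part is much smaller.

**Theorem 4 (Weak receptors).** *In this model $I-L_1^{\rm all}\le C\epsilon$ for every $n$, where $C$ is an absolute constant. For all sufficiently large $n$, $I-L_1^{\rm all}\ge0.3\,\epsilon$.*

Thus adding receptors cannot compensate for their weakness. Adding states to the output can. By Theorem 1, with two extra empty levels, relaxations that read one receptor at a time convert all of $I$, up to an arbitrarily small loss.

*Derivation of the main result.*—We give the central construction here. The other proofs are in the Supplementary Information.

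Let $\alpha$ and $\beta$ be distributions on a pair of levels. The *resampling* $\alpha\to\beta$ has $K(y|x)=\beta(y)$ and $\bar K(x|y)=\alpha(x)$ on the pair, and leaves the other levels alone. If the pair has total mass $s$ and conditional distribution $\hat p$, then (3) gives

$$d=s\,D_{\rm KL}(\hat p\,\|\,\alpha). \tag{8}$$

Resamplings are limits of relaxations (Lemma 2). For $q\ge3$, an even permutation that depends arbitrarily on $m$ can be performed with fan-in one (Lemma 1).

Suppose that $q\ge3$ and every $p_m$ has an empty level. Choose a record $m^*$ for which $p_{m^*}$ is not a point mass, and let $b\ge a>0$ be its two largest entries. Permute the levels, without reading any memory, so that $p_{m^*}$ begins with $(a,0,b)$. For every other record, move an empty level to position 2 by Lemma 1. Define $\rho>1$ and $a'$ by

$$\rho^2=(1+\rho)\,b/a,\qquad a'=a/(1+\rho).$$

Then perform three operations:

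1. For all records, apply the resampling $(1,0)\to(1,\rho)/(1+\rho)$ to levels 1 and 2.
2. For $m^*$ only, shift the first three levels cyclically.
3. For all records, apply the resampling $(1,\rho)/(1+\rho)\to(1,0)$ to levels 1 and 2.

For $m\ne m^*$, the third operation undoes the first. For $m^*$, the masses evolve as

$$(a,0,b)\to(a',\rho a',\rho^2a')\to(\rho a',\rho^2a',a')\to(b+\rho a',0,a'). \tag{9}$$

The intermediate masses form a geometric progression. The shift therefore preserves the ratio of levels 1 and 2, and (8) vanishes for every record. The mass $a$ has been more than halved, and every record still has an empty level.

By repetition, each conditional distribution comes as close to a point mass as we wish. A last use of Lemma 1 moves all the peaks to level 1. Now $D=0$, so (1) is an equality, and $I(x_N:m)$ is arbitrarily small. Equation (4) and Lemma 2 give $L_1^{\rm perm}=0$. The rest of Theorem 1 follows by bounding the cost of emptying a level.

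*Conclusion.*—For fixed memories and fixed fan-in, the largest correction to the second law (1) is $\ln2$ at $q=2$ and decays as in (6). These optima allow arbitrarily long protocols, and our general constructions use a number of steps at least exponential in $n$. We have not determined the best constants in the $q^{-3}$ and $q^{-4}$ laws, or their dependence on $r$.

---

## SUPPLEMENTARY INFORMATION

In all lower bounds on $\Delta$, we append to the protocol a *reset* with $K(y|x)=1/q$ and $\bar K(x|y)=p(x_N=x)$. It reads no memory, leaves $\langle\sigma\rangle$ unchanged, and removes the final correlation. With the reset included, $\Delta=\langle D\rangle$.

## A: Elementary operations

The first lemma is Barrington's argument for three states [12]. The second is the usual quasistatic construction; see Ref. [13].

**Lemma 1 (Controlled permutations).** *Let $q\ge3$, and assign an even permutation $g_m$ to each record. Some sequence of permutation steps of fan-in one applies $g_m$ whenever the record is $m$.*

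*Proof.* The 3-cycles generate the even permutations. It therefore suffices to apply a 3-cycle $g$ for one record $m^*$ and the identity for all others.

Let $E_j$ be the event that $m$ and $m^*$ agree in their first $j$ entries. One step applies any 3-cycle conditionally on $E_1$. Suppose this is possible for $E_j$, and choose a transposition $h$ with $hgh=g^{-1}$. Apply in turn:

1. $g^{-1}$, if $E_j$ holds;
2. $h$, if $m_{j+1}=m^*_{j+1}$;
3. $g$, if $E_j$ holds;
4. $h$, if $m_{j+1}=m^*_{j+1}$.

The product is $hghg^{-1}=g$ on $E_{j+1}$ and the identity elsewhere. $\Box$

**Lemma 2 (Resampling by relaxation).** *Consider a protocol of permutations and resamplings with finite $\langle\sigma\rangle$. The resamplings can be replaced by relaxations that read the same memories, with an arbitrarily small change of $\langle\sigma\rangle$.*

*Proof.* Let the pair relax successively to positive distributions $\pi_0,\dots,\pi_l$. In the limit of complete relaxation, the mean heat from an initial level $x$ is

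$$-\ln\pi_0(x)-H(\pi_l)+\sum_iD_{\rm KL}(\pi_{i-1}\|\pi_i).$$

Take $\pi_0$ near $\alpha$ and $\pi_l$ near $\beta$, and then refine the path between them. The kernel tends to that of the resampling. Whenever $\alpha(x)>0$, the mean heat tends to the resampling value $-\ln\alpha(x)-H(\beta)$. Levels with $\alpha(x)=0$ are unoccupied, because $\langle\sigma\rangle$ is finite.

Replace the resamplings from last to first. At each stage the later part of the protocol has finite heat on every possible transition. Its mean heat and its output are therefore continuous in its input. $\Box$

## B: The cost of emptying a level

We complete the proof of Theorem 1. Let $\phi(z)$ be $\ln2$ minus the entropy of $(\frac{1+z}2,\frac{1-z}2)$. Its series is $\sum_{k\ge1}z^{2k}/[2k(2k-1)]$, so

$$\phi(z)\le z^2/2+(\ln2-1/2)z^4\le z^2\ln2.$$

For two masses $u\ge v$, write $s=u+v$ and $z=(u-v)/s$. The resampling $(\frac12,\frac12)\to(1,0)$, which we call a *merge*, empties one level and dissipates $s\phi(z)$. A pair with $s=0$ costs nothing.

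*Class perm.* A merge dissipates at most

$$(u-v)^2\ln2/s\le2\ln2\,(\sqrt u-\sqrt v)^2.$$

For each $m$, choose the two entries of $p_m$ whose square roots are closest, and call the difference $g$. Sorting the entries gives

$$1\ge g^2\sum_{j=0}^{q-1}j^2\ge g^2(q-1)^3/3.$$

Even permutations act transitively on unordered pairs. We can thus bring the chosen pair to levels 1 and 2 for every $m$, and merge it. The dissipation is at most $6\ln2/(q-1)^3<5/(q-1)^3$. Construction (9) does the rest.

*Class all.* For $q=3$ the preceding bound suffices. For $q\ge4$, even permutations act transitively on ordered pairs. We can therefore always place the larger mass of the chosen pair at level 1 and the smaller at level 2.

Before merging, we equalize the masses with the Metropolis step

$$K(2|1)=1-\delta,\qquad K(1|1)=\delta,\qquad K(1|2)=1,\qquad\bar K=K.$$

This step obeys detailed balance but is not a relaxation. The advantage of such steps under other control restrictions was noticed in Ref. [10].

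The step changes the masses to $(1-\delta)u$ and $v+\delta u$. Its mean heat is

$$[(1-\delta)u-v]\ln(1-\delta)=-\delta(u-v)+O(\delta^2).$$

Repeat it $\lceil1/\delta\rceil$ times, sorting the pair before each repetition. The larger mass decays geometrically until the difference is at most $2\delta s$, and the difference then stays below this value. Let $u,s,z$ denote the initial values. As $\delta\to0$, the total mean heat tends to

$$-\int_0^{\ln(1+z)}(2ue^{-t}-s)\,dt=s[\ln(1+z)-z].$$

The entropy gain tends to $s\phi(z)$, and the dissipation of the final merge tends to zero. Since $\ln(1+z)\le z-z^2/2+z^3/3$, the limiting dissipation satisfies

$$s[\phi(z)+\ln(1+z)-z]\le(\ln2-\tfrac16)\frac{(u-v)^3}{s^2}\le3.6\,(u^{1/3}-v^{1/3})^3.$$

The last inequality uses $u^{2/3}+(uv)^{1/3}+v^{2/3}\le3(s/2)^{2/3}$.

For each $m$, choose the pair whose cube roots are closest, with difference $g$. Then

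$$1\ge g^3\sum_{j=0}^{q-1}j^3\ge g^3(q-1)^4/4.$$

Together with (9), this gives $L_1^{\rm all}\le15/(q-1)^4$.

*Class rel.* Merge the two levels of smallest marginal probability, reading no memory. Their mean total mass is at most $2/q$, so the mean dissipation is at most $(2\ln2)/q$.

One level, say $0$, is now empty for every $m$. Following Ref. [13], we exchange levels $i$ and $j$ by the transfers $i\to0$, $j\to i$ and $0\to j$. Each is a resampling between point masses and releases no heat. The other $q-1$ levels can thus run the protocol for the class perm, which adds at most $5/(q-2)^3$ to $\Delta$. When $q-1=2$, doing nothing already meets this bound. Lemma 2 converts the result into relaxations.

If $q\ge4$ and two levels are empty from the start, use one for the exchanges and the other for (9). Then $L_1^{\rm rel}=0$. $\Box$

## C: Lower bounds for the equilibrium spin

We prove the first two bounds of Theorem 2. In (7), take

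$$n=r+1,\qquad\gamma=\frac1{120n^2},\qquad M=\lceil q/\gamma\rceil,\qquad m_j\in\{1+i/M:1\le i\le M\}.$$

A *line* is a set of records obtained by fixing all memories but one. Every step ignores some memory, so it is constant on each line in that direction.

A distribution $p$ is *intact* for $m$ if, after a relabeling of the levels, $|\ln[p(x)/p_m(x)]|<\gamma/q$ for all $x$. Its entries then lie in $[1/(10q),10/q]$. Moreover, for $x\ne x'$, the number $q\ln[p(x)/p(x')]$ is within $2\gamma$ of $j\,t(m)$ for some integer $j$ with $0<|j|<q$.

A number $a$ is *resonant* for $m$ if $|a-j\,t(m)|\le3\gamma$ for such an integer $j$. The value $a=\infty$ is never resonant.

**Lemma 3 (Resonances are rare).** *On any line, a given $a$ is resonant with conditional probability at most $1/(4n)$.*

*Proof.* By symmetry let $a\ge0$, so that only positive $j$ matter. Let $j_0$ be the smallest $j$ that gives a resonance for some $t\in[1,2]$. Every other such $j$ satisfies $j\le a+3\gamma\le2j_0+6\gamma$, and hence $j\le2j_0$. The resonant values of $t$ thus form at most $q$ intervals, of total length at most

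$$6\gamma\sum_{j=j_0}^{2j_0}\frac1j\le9\gamma.$$

On a line, $t$ takes $M$ values with spacing $1/(nM)$, each with conditional probability at most $e/M$. At most $9\gamma nM+q\le10\gamma nM$ of them are resonant. Their probability is at most $10e\gamma n<1/(4n)$. $\Box$

**Lemma 4 (Cost and effect of a step).** *Each pair $(K,\bar K)$ determines finitely many numbers $a_i$ and weights $w_i\ge0$, with total weight $w$, such that the following holds. If $p$ is intact for $m$, then*

$$d(p)\ge\frac{\gamma^2}{640q^3}\sum_iw_i\,\mathbf 1[a_i\text{ is not resonant for }m]. \tag{10}$$

*If also $w\le1/4$, then $|\ln[p'(x)/p(x)]|\le200w$ for all $x$, after a relabeling of the outputs. The reset has $w=(q-1)/2$.*

*Proof.* Let $k_y=\sum_xK(y|x)$. An index $i$ consists of an output $y$ and an unordered pair of distinct inputs $x,x'$ with $K(y|x)K(y|x')>0$. Fix an order for each pair and set

$$w_i=\frac{K(y|x)K(y|x')}{k_y},\qquad a_i=q\ln\frac{\bar K(x|y)K(y|x')}{\bar K(x'|y)K(y|x)}.$$

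Put $a_i=\infty$ if either backward probability vanishes. The weight of the reset follows by counting.

Define

$$\xi_{xy}=\sqrt{\frac{p'(y)\bar K(x|y)}{p(x)K(y|x)}}.$$

Apply $F\ln(F/G)-F+G\ge(\sqrt F-\sqrt G)^2$ to (3). The weights that involve a given input $x$ and output $y$ sum to at most $K(y|x)$. Hence

$$d(p)\ge\sum_{x,y:\,K(y|x)>0}p(x)K(y|x)(1-\xi_{xy})^2\ge\frac1{10q}\sum_iw_i\left[(1-\xi_{xy})^2+(1-\xi_{x'y})^2\right].$$

If both $\xi$'s in a bracket are within $\gamma/(8q)$ of 1, then

$$\left|a_i-q\ln\frac{p(x)}{p(x')}\right|=2q\left|\ln\frac{\xi_{xy}}{\xi_{x'y}}\right|\le\gamma,$$

so $a_i$ is resonant. Every nonresonant bracket is therefore at least $\gamma^2/(64q^2)$. This proves (10).

Next let $x(y)$ maximize $K(y|x)$. The weights with output $y$ sum to

$$\frac{k_y^2-\sum_xK(y|x)^2}{2k_y}\ge\frac{k_y-K(y|x(y))}2.$$

Thus $\sum_y\sum_{x\ne x(y)}K(y|x)\le2w<1$. An input outside the image of $y\mapsto x(y)$ would contribute 1 to this sum, so the map is a bijection. It follows that $K(y|x(y))\ge1-2w$ and

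$$1-2w\le\frac{p'(y)}{p(x(y))}\le1+200w.\qquad\Box$$

A protocol might treat a few records at a time. To control this, we keep a decreasing set of *live* records. Initially all records are live. A record is removed when its distribution first ceases to be intact. After each removal, we repeatedly *prune* any line whose live records have positive conditional probability below $1/(2n)$, by removing those records too.

Each line is pruned at most once, and the lines in each of the $n$ directions partition the records. The total probability removed by pruning is therefore at most $1/2$.

By Lemma 3, on each line that still has live records, a given $a_i$ is nonresonant for at least half of the live probability. Let $\tau(m)$ be the total weight of the steps that begin while $m$ is live. Average (10) over the lines on which a step is constant, and sum over the steps. This gives

$$\Delta\ge\frac{\gamma^2}{1280q^3}\langle\tau\rangle. \tag{11}$$

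*Class all.* A record that is never pruned either ceases to be intact or is live at the reset. In both cases Lemma 4 gives $\tau\ge\gamma/(200q)$. Hence

$$\Delta\ge\frac{\gamma^3}{512000\,q^4}.$$

*Class perm.* Permutations have weight zero and preserve intactness. We follow relaxations in continuous time, using the same rule for live records but different weights.

For a pair $i=\{x,x'\}$ with nonzero rates, set

$$w_i=W(x'|x)+W(x|x'),\qquad a_i=q\ln\frac{W(x|x')}{W(x'|x)}.$$

Let $A_i$, $J_i$ and $f_i$ be the sum, difference and logarithmic ratio of the fluxes $W(x'|x)p(x)$ and $W(x|x')p(x')$. Then $J_i=A_i\tanh(f_i/2)$. By detailed balance, the dissipation rate is $\sum_iJ_if_i$.

While $p$ is intact, $w_i/(10q)\le A_i\le10w_i/q$. If $a_i$ is also nonresonant, then $|f_i|\ge\gamma/q$, and so $J_if_i\ge w_i\gamma^2/(30q^3)$. Thus (10) holds for rates. Inequality (11) follows as before, where $\tau(m)$ now integrates $\sum_iw_i$ while $m$ is live. We add the weight of the reset if $m$ is live at the reset.

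Suppose that a live record ceases to be intact before the reset. Follow its levels through the permutations. Some $\ln p(x)$ has changed by at least $\gamma/q$. The Cauchy–Schwarz inequality and $J_if_i\ge2J_i^2/A_i$ give

$$\frac\gamma q\le10q\int\sum_i|J_i|\,dt\le10q\sqrt{\frac{10\tau}{q}\cdot\frac D2}.$$

Hence $\tau D\ge\gamma^2/(500q^3)$.

Every unpruned record therefore has $\tau\ge1/2$ or $D\ge\gamma^2/(250q^3)$. Adding (11) to $\Delta=\langle D\rangle$ yields

$$\Delta\ge\frac{\gamma^2}{10240\,q^3}.$$

Both bounds of Theorem 2 follow with $c=10^{-12}$. $\Box$

## D: Lower bound for relaxations

We prove the claim of Example 2, which gives the last bound of Theorem 2. We use the fact, also used in Ref. [13], that a long relaxation has a nearly singular propagator.

Let $P$ be a $q\times q$ stochastic matrix with columns $p^a$ and mean column $\bar p$. Let $\mathcal I(P)$ be its mutual information for a uniform input $a$.

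**Lemma 5 (Singular channels).** *If $P$ is singular, then $\mathcal I(P)\le\ln q-(2\ln2)/q$.*

*Proof.* The entries of a null vector sum to zero. So there are probability vectors $v^+,v^-$ with disjoint supports and $Pv^+=Pv^-=\nu$. Let $E$ be the event that $a$ lies in the support of $v^+$. For each output $x$, both $\Pr(E,x)$ and $\Pr(E^c,x)$ are at least $\nu(x)/q$. The binary entropy of $(\theta,1-\theta)$ is at least $2\ln2\,\min(\theta,1-\theta)$. Hence $H(a|x)\ge H(\mathbf 1_E|x)\ge(2\ln2)/q$. $\Box$

Fix $\zeta\in(0,1)$. Define $\mathcal I_\zeta(P)$ by replacing each column with $\tilde p^a=(1-\zeta)p^a+\zeta\bar p$. By convexity, $\mathcal I_\zeta\le\mathcal I$. The derivative of $\mathcal I_\zeta$ with respect to $\tilde p^a(x)$ is $q^{-1}\ln[\tilde p^a(x)/\bar p(x)]$, and this ratio lies in $[\zeta,q]$. So $\mathcal I_\zeta$ is Lipschitz, with a constant that depends only on $q$ and $\zeta$.

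If the same step acts on all columns, linearity of the heat and convexity of $d$ give

$$\mathcal I_\zeta(P)-\mathcal I_\zeta(KP)=\frac1q\sum_ad(\tilde p^a)-d(\bar p)\le\frac1q\sum_ad(p^a). \tag{12}$$

Fix $\tau_0>0$ and view the protocol in continuous time. Call $-\int\operatorname{tr}W\,dt$ the accumulated weight. Let $t_*(m)$ be the time at which it reaches $\tau_0$, or the end of the relaxations if it never does. Let $y_j(m)$ be the weight accumulated before $t_*(m)$ in steps that read memory $j$. Since $\sum_jy_j\le r\tau_0$, some $j$ has $\langle y_j\rangle\le r\tau_0/n$.

Consider a line in this direction. Its $q$ records give each value of $x_1$ once. Their conditional distributions therefore form a matrix $P_t$ with $P_0=\mathbb 1$. Let $t_0$ be the minimum of $t_*$ on the line, and let $Y$ be the sum of $y_j$ on the line. Then $\langle Y\rangle\le qr\tau_0/n$.

Before $t_0$, the steps that read memory $j$ move the columns by at most $2Y$ in total $\ell_1$ distance. All other steps, and parts of steps, obey (12). The mean dissipation on the line is therefore at least

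$$\mathcal I_\zeta(\mathbb 1)-\mathcal I_\zeta(P_{t_0})-C_{q,\zeta}Y. \tag{13}$$

If $t_0$ is the end of the relaxations, apply (12) also to the reset. This removes the middle term of (13).

Otherwise, the steps that ignore memory $j$ have accumulated weight at least $\tau_0-Y$ by time $t_0$. Their product $G$ has $0<\det G\le e^{Y-\tau_0}$. Stochastic matrices contract $\ell_1$ distances, so $P_{t_0}$ is within $2Y$ of $G$. By compactness and Lemma 5,

$$\mathcal I(P_{t_0})\le\ln q-(2\ln2)/q+o(1)\qquad(\tau_0\to\infty,\ Y\to0).$$

Choose $\zeta$ small, so that $\mathcal I_\zeta(\mathbb 1)$ is near $\ln q$. Then choose $\tau_0$ large, and let $n\to\infty$. By Markov's inequality, $Y\to0$ in probability, uniformly over protocols. Dissipation is nonnegative on the exceptional lines. Hence $\liminf_nL_r^{\rm rel}\ge(2\ln2)/q$. $\Box$

## E: Two-level systems

Label the levels $\pm1$. Step $k$ maps a mean value $s$ to $\lambda_ks+\mu_k$, where $|\lambda_k|+|\mu_k|\le1$ and both coefficients depend only on the values $b$ that it reads. Thus

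$$\langle x_k\mid x_1,m\rangle=u_k(m)+\Lambda_k(m)x_1,\qquad\Lambda_k=\prod_{i<k}\lambda_i.$$

We have $u_1=0$, and $u=\Lambda=0$ after the reset. Define

$$\kappa_k(b)=\frac{\langle\Lambda_kx_1\mid b\rangle}{\langle|\Lambda_k|\mid b\rangle}\in[-1,1],\qquad\psi(z)=2z\ln(2e^2/z),$$

with $\kappa_k=0$ if the denominator vanishes. The function $\psi$ is increasing and concave on $[0,1]$, and $\psi(0)=0$.

**Lemma 6 (Work and visible bias).** *There are functions $V_k(m)\ge0$ such that*

$$-\langle\sigma\rangle\le\sum_k\langle|\kappa_k|V_k\rangle,\qquad\sum_{i\ge k}V_i\le\psi(|\Lambda_k|)\quad\text{for all }k\text{ and }m.$$

*Proof.* Let $F_k(s)=\phi(s)-\phi(\lambda_ks+\mu_k)$ be the entropy gain of step $k$. It is convex, by (3) with any positive $\bar K$. The final state is uniform, so $-\langle\sigma\rangle$ is at most minus the mean heat. Applying $d\ge0$ conditionally on $b$ gives

$$-\langle\sigma\rangle\le\sum_k\big\langle F_k(\langle x_k\mid b\rangle)\big\rangle.$$

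Set $V_k=\max_\pm[F_k(u_k\pm\Lambda_k)-F_k(u_k)]$, which is nonnegative by convexity. Since $\langle x_k\mid b\rangle=\langle u_k+\kappa_k|\Lambda_k|\mid b\rangle$, convexity also gives

$$F_k(\langle x_k\mid b\rangle)\le\langle F_k(u_k)+|\kappa_k|V_k\mid b\rangle.$$

The sum $\sum_kF_k(u_k)$ telescopes to zero. This proves the first inequality.

For the second, fix $m$ and relabel the levels at each time so that every $\lambda_k\ge0$. Let $g_k^\pm=\phi(u_k\pm\Lambda_k)-\phi(u_k)$, so that $V_k=\max_\pm(g_k^\pm-g_{k+1}^\pm)$. Put $c_k=\Lambda_k/2$ and

$$\chi(a,c)=(a+c)\ln(a+c)-a\ln a-c\ln c.$$

Direct substitution shows that $g_k^\pm=\chi(a_k,c_k)-\chi(a'_k,c_k)$, where

$$a_k=(1\pm u_k)/2,\qquad a'_k=(1\mp u_k)/2-c_k.$$

Each of $a_k,a'_k$ is the probability of a fixed level along the evolution of some initial distribution. Since $K(x|x)\ge\lambda_k$, we have $a_{k+1}\ge\lambda_ka_k$, and likewise for $a'_k$. Also $c_{k+1}=\lambda_kc_k$.

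The function $\chi$ is nonnegative, homogeneous of degree one, and increasing in $a$. For $a+c\le1$ it is at most $c\ln(e/c)$. Each of the four sequences $\chi_k$ therefore satisfies

$$\chi_k-\chi_{k+1}\le(1-\lambda_k)\chi_k\le\int_{c_{k+1}}^{c_k}\ln(e/z)\,dz.$$

Its total decrease from time $k$ onward is at most $c_k\ln(e^2/c_k)$. Its total increase is no larger, because it is nonnegative and ends at zero. Hence $\sum_{i\ge k}V_i\le4c_k\ln(e^2/c_k)=\psi(\Lambda_k)$. $\Box$

*Proof of Theorem 3.* Let $n\le2r$. Split the record into two blocks $a,b$ of at most $r$ memories each, and write $x_1=f(a,b)$. For each value $a^*$ in turn, perform three steps:

1. Read $b$ and multiply the state by $f(a^*,b)$.
2. Read $a$. If $a=a^*$, resample from the point mass at $+1$ to the uniform distribution.
3. Read $b$ and multiply the state by $f(a^*,b)$ again.

Records with $a\ne a^*$ are unaffected. For records with $a=a^*$, the state becomes uniform without dissipation. So $\Delta=0$, and Lemma 2 gives $L_r^{\rm perm}=0$.

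Now let $n>2r$. Take $m$ uniform on $\{1,\dots,M\}^n$ and $x_1=f(m)$. We choose $f$ with small discrepancy, in the sense of Ref. [14].

Fix $\delta\in(0,1)$. We claim that for large $M$ some $f$ has $|\langle\Lambda f\mid b\rangle|\le\delta$ in all of the following cases: $b$ fixes any $r$ memories, and $\Lambda$ is any product of $[-1,1]$-valued functions of at most $r$ memories each.

After fixing $b$, group the factors by $r$-subsets of the remaining $n-r\ge r+1$ memories. By multilinearity it suffices to consider $\pm1$-valued factors. There are at most $2^nM^r\,2^{2^nM^r}$ choices of $b$ and of these factors. For uniformly random $f$, Hoeffding's inequality bounds each failure probability by $2\exp(-\delta^2M^{r+1}/2)$. A union bound proves the claim.

We may assume that each step reads exactly $r$ memories. Fix the set read and its value $b$. The sequence $z_k=\langle|\Lambda_k|\mid b\rangle$ is nonincreasing. Steps that read this set while $z_k>\sqrt\delta$ have $|\kappa_k|\le\sqrt\delta$. By Lemma 6 and concavity, the later steps have $\sum_k\langle V_k\mid b\rangle\le\psi(\sqrt\delta)$. Averaging over $b$ and summing over the sets gives, for every protocol,

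$$-\langle\sigma\rangle\le\binom nr\left[\sqrt\delta\,\psi(1)+\psi(\sqrt\delta)\right].$$

The right side tends to zero with $\delta$. The choice $\Lambda=1$ shows that $|\langle x_1\rangle|\le\delta$, so $I=H(x_1)\to\ln2$. $\Box$

## F: Calculations in the sensing model

We prove Theorem 4. The estimate of $\kappa_k$ below is a relative version of bounds for the coin problem [15].

*Upper bound.* We may assume $\epsilon\le1/64$, since $I\le\ln2$. With fan-in one, $\Lambda_k$ is a product of functions $l_j(m_j)$ bounded by 1. Suppose that step $k$ reads $m_i=b$ and that $\kappa_k(b)\ne0$. The factor $l_i$ cancels from $\kappa_k$. Rescale each other factor so that $\max|l_j|=1$. All products and sums below omit $j=i$.

For $|\rho|\le\epsilon$, let $\langle\cdot\rangle_\rho$ denote the average over a sign of mean $\rho$. Define

$$f(\rho)=\prod_j\langle l_j\rangle_\rho,\qquad Z(\rho)=\prod_jA_j,\qquad A_j=\langle|l_j|\rangle_\rho.$$

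Conditioning on $x_1$ gives

$$\kappa_k=\pm\frac{(1+b\epsilon)f(\epsilon)-(1-b\epsilon)f(-\epsilon)}{(1+b\epsilon)Z(\epsilon)+(1-b\epsilon)Z(-\epsilon)}. \tag{14}$$

Let $y_j=(1-\min|l_j|)/2$ and $Y=\sum_jy_j$. Then $A_j=1-(1\pm\rho)y_j\ge1/4$. It follows that

$$Z\le e^{-Y/2},\qquad|(\ln Z)'|\le4Y,\qquad\sum_j\frac{1-A_j}{A_j}\le6Y.$$

Write $l_j(m_j)=\alpha_j+\beta_jm_j$ and $a_j=|\alpha_j+\rho\beta_j|\le A_j$. Since $|\alpha_j|+|\beta_j|=1$, we have $(1-\epsilon)|\beta_j|\le1-a_j$. Therefore

$$(1-\epsilon)|f'|\le\sum_j\left[(A_j-a_j)+(1-A_j)\right]\prod_{j'\ne j}a_{j'}\le(1+6Y)Z.$$

Here the terms with $A_j-a_j$ sum to at most $Z$, by expansion of $\prod_j[a_j+(A_j-a_j)]$.

Insert this bound and $|f|\le Z$ into (14). With $z_k=\langle|\Lambda_k|\rangle\le e^{-Y/2}$, we obtain

$$|\kappa_k|\le\epsilon(3+12Y)e^{8\epsilon Y}\le96\,\epsilon\,e^{Y/4}\le96\,\epsilon\,z_k^{-1/2}.$$

Group the steps according to $2^{-h-1}<z_k\le2^{-h}$. Steps with $z_k=0$ contribute nothing. Lemma 6 gives

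$$-\langle\sigma\rangle\le96\,\epsilon\sum_{h\ge0}2^{(h+1)/2}\psi(2^{-h}),$$

and the series converges.

*Lower bound.* Let step $j$ read $m_j$. If the state equals $m_j$, flip it with probability $\delta$, and otherwise leave it alone. Take $\bar K(m_j|m_j)=1$ and $\bar K(m_j|{-m_j})=\delta$.

Let $c_j=\langle x_jx_1\rangle$. Each receptor is read only once, so $\langle x_jm_j\rangle=\epsilon c_j$. Thus

$$c_{j+1}=(1-\delta)c_j-\delta\epsilon,\qquad\langle\Delta s_{\rm bath}\rangle=-\delta\epsilon c_j+O(\delta^2).$$

By symmetry, the marginal distribution of the state stays uniform. Choose $n\delta=\ln(1+1/\epsilon)$ and let $n\to\infty$. Then

$$-\langle\sigma\rangle\to\epsilon\int_0^{\ln(1+1/\epsilon)}\left[(1+\epsilon)e^{-t}-\epsilon\right]dt=\epsilon\left[1-\epsilon\ln(1+1/\epsilon)\right].$$

This is at least $(1-\ln2)\epsilon>0.3\,\epsilon$. $\Box$
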